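# TOPOLOGICAL MESSAGE PASSING RECOGNIZES CONTRACTIBILITY IN DIMENSION TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Topological networks pass messages between tuples of cells. Every fixed tuple order is known to confuse some two-dimensional complexes with different homology. This leaves open whether a fixed order can certify a homotopy type. We prove that a finite 2-complex with the same order-15 observations as a contractible 2-complex is itself contractible. No homology channel is needed. The result concerns the information in the observations, since contractibility of 2-complexes is undecidable. More generally, let $X$ be a connected 2-complex whose fundamental group either has no nonabelian free subgroup or is residually a finite $p$-group. Order $6\mu+18$ determines $X$ up to 3-deformation, and hence up to simple homotopy equivalence. Here $\mu$ is the first Betti number plus the least number of 2-cells whose duals generate $H^2(X;\mathbb Z)$. When $H_2(X;\mathbb Z)=0$, the order can be chosen independently of the triangulation and of the depth of the torsion. Linear growth in $\mu$ is necessary. The main new tool is a fixed-point theorem for coherent configurations on 2-complexes, which requires no group action.

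## 1 INTRODUCTION

Learning on simplicial and cellular complexes aims to use the shape of an input as well as its local incidences. Higher-order networks update features on $k$-tuples of cells. Their expressivity is measured by a Weisfeiler–Leman hierarchy, or equivalently by counting logic (Akbari et al., 2026).

For unrestricted complexes, the results closest to ours are negative. Local message passing misses homology (Eitan et al., 2025). For each order $k$, Anonymous (2027) constructs 2-complexes with equal order-$k$ observations, equal homology over all fields, and different torsion. Even an integer-cohomological strengthening of the hierarchy is incomplete for isomorphism (Gkantzounis, 2026). Positive results, such as those for graphs on a fixed surface (Grohe, 2000), identify a restricted class up to isomorphism.

The spaces constructed by Anonymous (2027) change with $k$, and their Betti numbers grow. We ask what happens when the space is fixed and only its cell structure varies. The first case is the point: can one order separate all contractible 2-complexes from all other 2-complexes?

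Homology cannot do this, because acyclic 2-complexes can have nontrivial fundamental groups. Identification up to isomorphism is also unavailable, because cones over Cai–Fürer–Immerman graphs are contractible. Finally, the triviality problem for balanced presentations is undecidable (arXiv:2612.23192), so no algorithm decides contractibility in dimension two. We show that a fixed order nevertheless determines it. Our contributions are:

- *A fixed order for contractibility.* Order 15 determines whether a 2-complex is contractible. On contractible inputs it also determines the Andrews–Curtis class (Theorem 2).
- *Recognition of homotopy types.* An order linear in the parameter $\mu$ determines the 3-deformation class when the fundamental group has no nonabelian free subgroup or is residually $p$ (Theorem 3). The linear dependence is optimal (Proposition 5).
- *A fixed-point theorem without a group.* After $\mu+1$ simplices are marked, the simplices that refinement identifies uniquely carry all the rational homology (Theorem 6).

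The proof also uses the solvability of nonsingular systems of equations over groups (Theorem 7). That ingredient is not a contribution of this paper. Section 4.2 gives its attribution, and Appendix C includes a proof. Appendix F compares the other ingredients with earlier work.

## 2 OBSERVATION MODEL

A *2-complex* is a finite regular CW complex of dimension at most two. This includes simplicial and cubical inputs. The observed structure consists of the cells, their dimensions and the codimension-one incidence relation. It has no orientations, identifiers or homology summaries.

Write $X\equiv_kY$ if these structures satisfy the same sentences of $\mathsf C^k$, first-order logic with counting and $k$ variables. Let $\mathsf{Obs}_k(X)$ be the colour histograms, over all rounds, of the order-$k$ paired refinement of Akbari et al. (2026). That refinement substitutes pairs $(\alpha,\beta)$ into $k$-tuples. Its contexts with $\alpha=\beta$ form the usual $k$-dimensional Weisfeiler–Leman update. By Cai et al. (1992),

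$$\mathsf{Obs}_k(X)=\mathsf{Obs}_k(Y)\ \Longrightarrow\ X\equiv_kY\qquad(k\ge2).$$

We state the upper bounds under the weaker hypothesis $X\equiv_kY$.

A *3-deformation* is a finite sequence of elementary expansions and collapses through CW complexes of dimension at most three. It is a simple homotopy equivalence. For presentation complexes, it corresponds to Andrews–Curtis equivalence with stabilization. Subdividing a 2-complex does not change its 3-deformation class (Hog-Angeloni et al., 1993, Chapter I).

**Definition 1 (Marking number).** For a connected 2-complex $X$, let $c(X)$ be the least number of 2-cells whose dual cochains generate $H^2(X;\mathbb Z)$. Put

$$\mu(X)=b_1(X;\mathbb Q)+c(X).$$

Acyclic complexes have $\mu=0$, and closed surfaces have $c=1$.

## 3 FIXED SPACES AND THE RECOGNITION THEOREM

### 3.1 Proof obligations

We cover $X$ by subcomplexes that refinement identifies up to isomorphism. We then show that the way they are assembled does not affect the 3-deformation class. Four requirements must hold for one bounded marking.

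| | Requirement | Proof |
|---|---|---|
| O1 | Equivalent inputs consist of isomorphic pieces over a common core. | A, D |
| O2 | The core and every piece carry the rational homology of the input. | B |
| O3 | Their fundamental groups embed in that of the input. | C, D |
| O4 | The core carries the whole fundamental group. | D |

### 3.2 The recognition theorem

**Theorem 2 (Contractibility).** *Let $X,Y$ be 2-complexes with $X\equiv_{15}Y$. If $X$ is contractible, then $Y$ is contractible, and $X$ 3-deforms to $Y$.*

A group is *residually $p$* if its homomorphisms to finite $p$-groups separate its elements.

**Theorem 3 (Recognition).** *Let $X$ be a connected 2-complex. Suppose that either*

1. *$\pi_1X$ has no nonabelian free subgroup, or*
2. *$\pi_1X$ is residually $p$ for some prime $p$.*

*Then $X$ 3-deforms to every 2-complex $Y$ with $X\equiv_{6\mu(X)+18}Y$.*

Nothing is assumed about the homology or fundamental group of $Y$. The first case includes finite, solvable and amenable groups. The second includes free groups, surface groups and right-angled Artin groups.

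**Corollary 4 (An order depending only on the space).** *Suppose in addition that $H_2(X;\mathbb Z)=0$. Let $H_1(X;\mathbb Z)$ have $\nu$ indecomposable cyclic summands. Then order $6\nu+18$ separates every 2-complex homotopy equivalent to $X$ from every 2-complex that is not.*

*Proof.* The group $H^2(X;\mathbb Z)$ is finite and isomorphic to the torsion subgroup of $H_1(X;\mathbb Z)$. The duals of all 2-cells generate it. For each prime $p$, choose among them a basis of $H^2(X;\mathbb Z)\otimes\mathbb F_p$. Together these choices generate the group, so $\mu(X)\le\nu$. The hypotheses and $\nu$ are homotopy invariants, so Theorem 3 applies to every 2-complex homotopy equivalent to $X$. ∎

**Proposition 5 (Linear order is necessary).** *For every $k$ there are connected 2-complexes $X,Y$ with equal order-$k$ observations and $\mu(X),\mu(Y)=O(k)$, whose fundamental groups are residually $p$ for every $p$ and are not isomorphic.*

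## 4 CONSTRUCTION AND PROOF OVERVIEW

### 4.1 Marked subdivisions and their cores

Let $K$ be the barycentric subdivision of $X$. Its vertices are ordered by cell dimension, so its simplices have canonical face maps $d_i$. We treat the simplices as the elements of a structure with dimension predicates and these maps.

A *marking* names finitely many simplices by constants. It is *admissible* if it contains:

- a vertex $o$;
- triangles whose duals generate $H^2(K;\mathbb Z)$;
- a set of edges on which no nonzero harmonic rational 1-cochain vanishes identically.

There is an admissible marking with at most $\mu(X)+1$ members. Choose one triangle in each of $c(X)$ generating cells, and choose $b_1$ edges by linear algebra.

Write $\operatorname{tp}$ for the $\mathsf C^4$-type of a tuple of at most three simplices in the marked structure. Define the *core* and the *closure of $\sigma$* by

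$$K_0=\{\tau:\ \operatorname{tp}(\rho)=\operatorname{tp}(\tau)\Rightarrow\rho=\tau\},$$
$$K_\sigma=\{\tau:\ \operatorname{tp}(\sigma,\rho)=\operatorname{tp}(\sigma,\tau)\Rightarrow\rho=\tau\}.$$

A *coherent configuration* on a finite set is a partition of its ordered pairs into *basis relations*, with three properties. The diagonal is a union of basis relations. Transposition permutes the basis relations. For basis relations $r,s$, the number of $z$ with $(x,z)\in r$ and $(z,y)\in s$ depends only on the basis relation containing $(x,y)$.

The diagonal relations divide the set into *fibres*. Each basis relation lies in a product of two fibres, where it has constant nonzero row and column sums. A configuration on the simplices of $K$ is *adapted* if dimension is constant on fibres and each face map is a union of basis relations.

**Theorem 6 (Fixed-point theorem).** *Let $K$ be connected and carry an adapted coherent configuration. Suppose each member of an admissible marking is a singleton fibre. Then the singleton fibres form a subcomplex $F$ with $H_*(K,F;\mathbb Q)=0$.*

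For a finite group acting on an acyclic 2-complex, Oliver and Segev (2002, Theorem 4.1) show that a nonempty fixed set is acyclic. Their proof uses induction over subgroups. Colour classes need not be orbits, so that induction is unavailable here. Appendix B replaces it by a contraction inside the coherent algebra and a positive sum weighted by Euler's totient.

### 4.2 Closed subcomplexes and fundamental groups

The passage from homology to fundamental groups uses the following statement, known as Howie's conjecture (Howie, 1981).

**Theorem 7 (Nonsingular systems).** *Let $A$ be a group. Suppose $w_1,\dots,w_m\in A*F(x_1,\dots,x_r)$ have linearly independent exponent-sum vectors. Then $A$ embeds in $(A*F)/\langle\!\langle w_1,\dots,w_m\rangle\!\rangle$.*

Gerstenhaber and Rothaus (1962) proved this for compact connected Lie groups. OpenAI (2026) proved the closely related Kervaire conjecture, which concerns one equation. Appendix C reconstructs a spectral-phase argument that we recall from that line of work, in the form needed for systems. We claim no priority for Theorem 7 or for its method.

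Call a nonempty set $Z$ of simplices *closed* if $K_\sigma\subseteq Z$ for every $\sigma\in Z$.

**Proposition 8 (Closed subcomplexes).** *Fix an admissible marking of a connected $K$. If $Z'\subseteq Z$ are closed, then both are connected subcomplexes, $H_*(Z,Z';\mathbb Q)=0$, and $\pi_1Z'\to\pi_1Z$ is injective.*

For contractible $X$, every closed subcomplex is therefore simply connected. The general case needs further marks.

**Proposition 9 (Capturing the group).** *Under either hypothesis of Theorem 3, some admissible marking with at most $2\mu(X)+2$ members makes $\pi_1K_0\to\pi_1K$ an isomorphism.*

### 4.3 Matching the pieces

With this marking, every closed subcomplex deformation retracts onto $K_0$. Each piece can then be moved so that it is attached directly to the core. This removes all information about how different pieces meet. What remains is the core and a multiset of pieces, and the observations determine both (Appendix D).

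## 5 EXAMPLES AND SCOPE

**Examples.** Corollary 4 gives the following orders, each valid for all two-dimensional cell structures of the stated homotopy type.

| Homotopy type | Sufficient order |
|---|---|
| Two-dimensional spine of the Poincaré sphere | 18 |
| Circle with a disc attached by degree $p^s$, for all $p,s$ | 24 |
| Presentation complex of $\langle a,t\mid tat^{-1}=a^2\rangle$ | 24 |
| Wedge of $r$ circles | $6r+18$ |

The second row shows that coefficient depth alone does not force a high order. The examples of Anonymous (2027) are consistent with this, since their second Betti numbers grow with $k$.

**Decoding.** The observation $\mathsf{Obs}_{15}$ is determined by a stable colouring computable in polynomial time. By Theorem 2, contractibility is a function of it. That function is not computable, by the undecidability result cited in Section 1. The theorem therefore gives no algorithm for contractibility and no training guarantee.

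**Limits.** The proof uses dimension two both in Theorem 6 and in applying Theorem 7. We claim nothing in higher dimensions. When $H_2\ne0$, we have not bounded $c(X)$ in terms of the homotopy type, so the order in Theorem 3 may depend on the cell structure. We have not optimized the constants.

## 6 CONCLUSION

One fixed order of topological message passing determines contractibility for all 2-complexes. For fundamental groups that have no nonabelian free subgroup or are residually $p$, order $O(\mu)$ determines the 3-deformation class, and this growth rate is optimal. Two questions remain. Can the order always be bounded by the homotopy type for these groups? Which other fundamental groups allow recognition?

## APPENDIX OVERVIEW

Appendix A treats types and closures. Appendices B and C prove Theorems 6 and 7. Appendix D proves Propositions 8 and 9 and both recognition theorems. Appendix E proves the lower bound, and Appendix F discusses related work.

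## A COUNTING TRANSFER AND CLOSURES

Let $K,K'$ be the barycentric subdivisions of $X,Y$.

**Lemma 10.** *If $X\equiv_{3(t+4)}Y$, then each marking of $K$ with $t$ members has a counterpart in $K'$ for which the marked structures are $\mathsf C^4$-equivalent.*

*Proof.* A simplex of $K$ is a chain of at most three cells, with one of seven dimension patterns. Reserve three cell variables for each simplex variable. Equality and face maps become equalities between coordinates. The pattern $(0,2)$ needs an intermediate edge, which uses the spare third variable. Counting tuples reduces to iterated counting without further variables (Anonymous, 2027, Lemma 36). Thus $K,K'$ are $\mathsf C^{t+4}$-equivalent. In the bijective pebble game, place $t$ pebbles on the marking and leave them there. ∎

Fix such a pair of markings. Since the structures are finite, each realized type is defined by one $\mathsf C^4$ formula. Each type of a simplex occurs equally often in $K$ and $K'$.

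The partition of pairs by $\operatorname{tp}(\tau,\rho)$ is an adapted coherent configuration. For fixed $\sigma$, so is the partition by $\operatorname{tp}(\sigma,\tau,\rho)$, because the fourth variable counts intermediate simplices. Their singleton fibres are $K_0$ and $K_\sigma$, respectively.

**Lemma 11.**

1. *$K_\sigma$ is a subcomplex containing $\sigma$ and $K_0$. If $\tau\in K_\sigma$, then $K_\tau\subseteq K_\sigma$. If $\sigma\in K_0$, then $K_\sigma=K_0$.*
2. *If $\sigma\in K$ and $\sigma'\in K'$ have the same type, there is an isomorphism $\theta:K_\sigma\to K'_{\sigma'}$ sending $\sigma$ to $\sigma'$ and preserving types of pairs. It sends $K_\tau$ onto $K'_{\theta\tau}$ for each $\tau\in K_\sigma$. On $K_0$ it is the unique type-preserving bijection to $K'_0$. The case $K'=K$ is allowed.*
3. *After adding $\sigma$ to the marking, the new core contains the old $K_\sigma$.*

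*Proof.* Membership $\tau\in K_\sigma$ means that some $\mathsf C^4$ formula $\varphi(\sigma,y)$ has $\tau$ as its only solution. Such definitions compose through $\exists y\,(\varphi(x,y)\wedge\psi(y,z))$, and face maps are examples. This proves (1). Substituting a constant for $\sigma$ proves (3).

For (2), let $\theta\tau$ be the unique solution of $\varphi(\sigma',y)$. Suppose $\varphi,\psi$ define $\tau,\rho$ from $\sigma$. For any $\mathsf C^4$ formula $\xi$, the statement

$$\exists y\,\exists z\,\bigl(\varphi(x,y)\wedge\psi(x,z)\wedge\xi(y,z)\bigr)$$

is decided by the type of $x$. Hence $\theta$ preserves types of pairs. The construction is symmetric, so $\theta$ is bijective. The remaining assertions follow because face maps and membership in closures are properties of these types. ∎

For $\sigma\notin K_0$, call $K_\sigma$ a *piece*, and put

$$K_{<\sigma}=\{\tau\in K_\sigma:K_\tau\ne K_\sigma\}.$$

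The remaining simplices of $K_\sigma$ are its *generators*. The set $K_{<\sigma}$ is closed. Every closed set is a subcomplex containing $K_0$, and unions and intersections of closed sets are closed.

List the distinct pieces inside a closed set $Z$ in order of size. A generator of one piece lies in no earlier piece. Therefore:

> **(∗)** $Z$ is built from $K_0$ by attaching pieces $K_\sigma$, one at a time, exactly along $K_{<\sigma}$. Every intermediate complex is closed.

## B THE FIXED-POINT THEOREM

We prove Theorem 6. Let $\mathcal P$ be the partition into fibres. For a simplex $\sigma$, let $\mathcal P_\sigma$ partition the simplices $\tau$ according to the basis relation containing $(\sigma,\tau)$. It refines $\mathcal P$.

For either partition, coherence implies that each face map sends a class onto a class, with preimages of constant size. The classes therefore form a quotient $\Delta$-complex, written $B$ or $B_\sigma$. The size of a face class divides the size of the original class. In particular, $F$ is a subcomplex of both $K$ and $B$.

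### B.1 The quotients preserve integral cohomology

Let $\pi:K\to\bar K$ be any of these quotient maps. Cochains on $\bar K$ are the cochains on $K$ that are constant on classes.

Every edge path in $\bar K$ lifts from any preimage of its starting vertex. Since $\{o\}$ is a class, loops at $o$ lift to loops. Thus $\pi$ is surjective on $\pi_1$ and on integral $H_1$.

Let $P$ be the averaging projection onto class-constant rational cochains. The coboundary and its transpose both preserve this subspace, so both commute with $P$. Hence $\pi^*$ is injective on rational cohomology. If $h$ is a harmonic 1-cochain, then $h-Ph$ is harmonic and vanishes on the marked edges. It is therefore zero, and $\pi^*$ is an isomorphism on rational $H^1$.

The surjection $H_1(K;\mathbb Z)\to H_1(\bar K;\mathbb Z)$ consequently has finite kernel. So $\pi^*$ is an isomorphism on integral $H^1$ and is injective on $\operatorname{Ext}(H_1,\mathbb Z)$, the torsion subgroup of $H^2$. Together with rational injectivity, this makes $\pi^*$ injective on integral $H^2$. It is surjective there because the duals of the marked triangles are class-constant.

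Thus $\pi^*$ is an isomorphism on integral cohomology. It follows that

$$\chi(K)=\chi(B),\qquad C^*(B)\to C^*(B_\sigma)\ \text{ is a quasi-isomorphism for every }\sigma.\tag{1}$$

### B.2 A contraction inside the coherent algebra

Let $\mathcal C$ be the additive category whose objects are finite direct sums of the groups $\mathbb Z[S]$, where $S$ is a fibre. Its morphisms are integer matrices whose blocks are constant on basis relations. Coherence makes them closed under composition.

The chain complex $C=C_*(K)$ lies in $\mathcal C$. Regard $\bar C=C_*(B)$ as a complex in $\mathcal C$ by assigning a copy of $\mathbb Z[\{o\}]$ to each cell of $B$. Then $\pi:C\to\bar C$ is a chain map in $\mathcal C$.

Fix a fibre $S$ and $\sigma\in S$. A morphism into $\mathbb Z[S]$ is determined by its row $\sigma$, which can be any function constant on the classes of $\mathcal P_\sigma$. Hence

$$\operatorname{Hom}_{\mathcal C}(C,\mathbb Z[S])=C^*(B_\sigma),\qquad \operatorname{Hom}_{\mathcal C}(\bar C,\mathbb Z[S])=C^*(B).$$

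Let $M$ be the mapping cone of $\pi$. By (1), $\operatorname{Hom}_{\mathcal C}(M,Q)$ is acyclic for every object $Q$. Filtering the target by degree shows that $\operatorname{Hom}_{\mathcal C}(M,M)$ is acyclic. The identity of $M$ is therefore null-homotopic in $\mathcal C$.

### B.3 One prime at a time

For a prime $p$ and $j\ge0$, let $B^{p,j}$ be the subcomplex of classes $S$ with $v_p(|S|)\le j$.

A morphism $f:\mathbb Z[S]\to\mathbb Z[S']$ has a constant column sum $\bar f$ and a constant row sum $\hat f$. Sending $\mathbb Z[S]$ to $\mathbb F_p$ and $f$ to $\bar f\bmod p$ defines an additive functor. Since

$$|S|\,\bar f=|S'|\,\hat f,$$

we have $p\mid\bar f$ whenever $v_p(|S|)\le j<v_p(|S'|)$. The fibres with valuation at most $j$ therefore span a subfunctor.

The quotient functor sends $\bar C$ to zero and $C$ to $C_*(B,B^{p,j};\mathbb F_p)$. Additive functors preserve contractions, so

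$$H_*(B,B^{p,j};\mathbb F_p)=0.\tag{2}$$

In particular, $B^{p,j}$ is connected and $H_*(B,B^{p,j};\mathbb Q)=0$.

### B.4 All primes together

For $d>1$, let $W_d$ consist of the classes whose size is not divisible by $d$. Then

$$W_d=\bigcup_{p\mid d}B^{p,\,v_p(d)-1}.$$

Every member of this union is connected and contains $o$, so $W_d$ is connected. By (2), it also surjects onto $H_1(B;\mathbb Q)$. Thus $(B,W_d)$ has no rational homology in degrees zero and one. Since the dimension is at most two,

$$\chi(B,W_d)=\dim H_2(B,W_d;\mathbb Q)\ge0.$$

Gauss's identity $\sum_{d\mid n}\phi(d)=n$ and (1) give

$$\sum_{d>1}\phi(d)\,\chi(B,W_d)=\sum_S(-1)^{\dim S}(|S|-1)=\chi(K)-\chi(B)=0.$$

Every term on the left is nonnegative, so every pair $(B,W_d)$ is rationally acyclic.

Now consider the sequence of rational chain complexes

$$0\to C_*(B,F)\to\bigoplus_pC_*(B,W_p)\to\bigoplus_{p<q}C_*(B,W_{pq})\to\cdots,$$

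whose maps are projections with alternating signs. It has finitely many nonzero terms. For a class $S$ with $|S|>1$, its $S$-component is the augmented cochain complex of the simplex on the prime divisors of $|S|$. The sequence is therefore exact, and $H_*(B,F;\mathbb Q)=0$.

Finally, $K\to B$ is a homology isomorphism and is the identity on $F$. Hence $H_*(K,F;\mathbb Q)=0$. ∎

## C NONSINGULAR SYSTEMS

We prove Theorem 7, with the attribution given in Section 4.2. Write $e_{ji}$ for the exponent sum of $x_i$ in $w_j$.

### C.1 Spectral phase

Let $\lambda$ be the left regular representation of $A$. Work in matrices over its von Neumann algebra, with the faithful trace $\operatorname{Tr}$ normalized so that the $N\times N$ identity has trace $N$. For a unitary $U$, put

$$\ell(U)=\operatorname{Tr}f(U),\qquad f(e^{2\pi it})=t\quad(0\le t<1).$$

**Lemma 12.**

1. *$\ell(U)\ge0$, with equality only for $U=1$. Also $\ell(e^{2\pi i\varepsilon}U)\to\ell(U)$ as $\varepsilon\downarrow0$.*
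2. *A cyclic shift of length $L$, with $1\times1$ unitary weights whose product is $u$, has phase $(L-1)/2+\ell(u)$.*
3. *$\ell(UV)\le\ell(U)+\ell(V)$.*

*Proof.* Part (1) follows from faithfulness and the right-continuity of $f$.

For (2), conjugate by a diagonal matrix so that every weight is $\exp(2\pi if(u)/L)$. A spectral value $t$ of $f(u)$ then contributes the phases $(t+j)/L$ for $0\le j<L$. Their sum is $t+(L-1)/2$.

For (3), put $H=f(V)\ge0$ and $U_s=Ue^{2\pi isH}$. Identify the circle with $\mathbb R/\mathbb Z$. For smooth real $g$,

$$\frac{d}{ds}\operatorname{Tr}g(U_s)=\operatorname{Tr}\bigl(g'(U_s)H\bigr).$$

This holds for characters by cyclicity of the trace, and in general by Fourier expansion. If $g'\le1$, the derivative is at most $\operatorname{Tr}H=\ell(V)$. Choose smooth functions $g_n$ with $g_n'\le1$ that converge boundedly and pointwise to $f$, by placing a steep descent just before $1$. Integrate over $0\le s\le1$ and let $n\to\infty$. ∎

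### C.2 Fixed vectors

Let $d_1,\dots,d_m\ge0$ have sum $d\ge1$, and put $\mathcal G=\prod_jU(d_j)$. For $V=(V_j)\in\mathcal G$, let $M_i(V)$ be block diagonal, with one block $V_j^{\pm1}$ for each occurrence of $x_i^{\pm1}$ in $w_j$.

**Lemma 13.** *For any complex unitary matrices $W_i$ of the corresponding sizes, some $V\in\mathcal G$ satisfies*

$$\sum_i\dim\ker\bigl(W_i^{-1}M_i(V)-1\bigr)\ge d.$$

*Proof.* Let $\Phi(V)=(W_i^{-1}M_i(V))_i$, a map from $\mathcal G$ to a product of unitary groups. The rational cohomology of $U(n)$ is exterior on the stable primitive classes $y_1,\dots,y_n$, with $\deg y_s=2s-1$. By primitivity, the class $y_s$ of the $i$th target factor pulls back to

$$\sum_{j:\,d_j\ge s}e_{ji}\,y_s^{(j)}.$$

The rows of $(e_{ji})$ are independent, so every generator $y_s^{(j)}$ lies in the image of $\Phi^*$. There are $d$ such generators, and their product is nonzero.

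Suppose the conclusion fails. By compactness, some arc around $1$ contains fewer than $d$ eigenvalues of $\Phi(V)$ for every $V$, counted with multiplicity over all factors. Choose distinct points $z_1,\dots,z_d$ in that arc. The $d$ open sets

$$\{V:z_s\text{ is not an eigenvalue of }\Phi(V)\}$$

cover $\mathcal G$. On each, a continuous logarithm makes $\Phi$ null-homotopic. Every product of $d$ pulled-back classes of positive degree must then vanish, a contradiction. ∎

### C.3 Planar diagrams

Write each $w_j$ cyclically as $x_{i_1}^{\pm1}g_1\cdots x_{i_L}^{\pm1}g_L$, with $g_t\in A$. A *diagram* is a connected graph in the oriented sphere. Around each vertex one reads some $w_j$ or $w_j^{-1}$, with the letters on half-edges and the coefficients in corners. Every edge joins a *positive* half-edge $x_i$ to a *negative* half-edge $x_i^{-1}$. The label of a face is the product of its corners, up to conjugacy.

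**Lemma 14.** *If all but one of the faces of a diagram have trivial label, so does the last.*

*Proof.* Positive and negative half-edges balance for each $i$. Independence of the exponent vectors therefore gives equally many vertices labelled $w_j$ and $w_j^{-1}$, say $d_j$ of each. Put $d=\sum_jd_j$, and let $n$ be the number of edges. Euler's formula gives $N=n-2d+2$ faces. Let $a$ be the label of the exceptional face.

We define three unitary matrices indexed by the $2n$ half-edges.

- $R$ moves each half-edge to the next one around its vertex, with weight $\lambda(g)^{-1}$ for the corner $g$ crossed. On the vertices labelled $w_j$ it has the form $R_j\otimes1_{d_j}$. On those labelled $w_j^{-1}$ it is $R_j^{-1}\otimes1_{d_j}$.
- $S$ exchanges the ends of each edge $e$. Its weight is $e^{2\pi i\eta_e}$ from the positive end to the negative end, and the inverse weight in the other direction. The real numbers $\eta_e$ are arbitrary.
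- $J_V$ exchanges the vertices labelled $w_j$ with those labelled $w_j^{-1}$, preserving positions in the word. It acts on the copies by $V_j$ in one direction and $V_j^{-1}$ in the other.

We have $J_V^2=1$ and $J_VRJ_V=R^{-1}$. Thus $J_VR$ is an involution. It exchanges the two kinds of vertices, so it has trace zero and $\ell(J_VR)=n/2$.

Both $S$ and $J_V$ exchange positive and negative half-edges, preserving the index $i$. Identify these two spaces using $J_1$. From positive to negative half-edges, $J_V$ is then $M=\bigoplus_iM_i(V)$, and $S$ is a complex unitary matrix $W=\bigoplus_iW_i$. Hence

$$SJ_V=W^{-1}M\oplus WM^{-1}.$$

The second block is conjugate to the inverse of the first, so

$$\ell(SJ_V)=n-\dim\ker(W^{-1}M-1).$$

Choose $V$ by Lemma 13. Subadditivity gives

$$\ell(SR)\le\ell(SJ_V)+\ell(J_VR)\le\tfrac32n-d\qquad\text{for every choice of }\eta.\tag{3}$$

The matrix $SR$ is a direct sum of weighted cyclic shifts, one for each face. Each edge contributes $\eta_e$ to the face on one side and $-\eta_e$ to the face on the other. The dual graph is connected, so the face totals can be any real numbers with sum zero.

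Give each trivial face the total $-\varepsilon$, and the exceptional face the total $(N-1)\varepsilon$. By Lemma 12, as $\varepsilon\downarrow0$,

$$\ell(SR)\longrightarrow\frac{2n-N}{2}+(N-1)+\ell(\lambda(a)^{-1})=\tfrac32n-d+\ell(\lambda(a)^{-1}).$$

Inequality (3) forces $\ell(\lambda(a)^{-1})=0$. Hence $a=1$. ∎

*Proof of Theorem 7.* Attach circles $x_i$ and discs $w_j$ to a $K(A,1)$. Suppose a loop in $K(A,1)$ bounds a disc in the resulting complex. By transversality, the null-homotopy is described by a relative picture (Bogley and Pride, 1992). This is a finite disjoint union of diagrams and vertex-free circles in the interior of the disc. The complement of a thin neighbourhood of the picture maps to $K(A,1)$.

Choose an innermost component. If it is a diagram, its bounded faces have trivial labels. Lemma 14 shows that its outer boundary is null-homotopic in $K(A,1)$. For a vertex-free circle, that boundary loop is constant. In either case, redefine the map on the enclosed disc to remove the component. Repeating this gives a null-homotopy in $K(A,1)$. ∎

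## D FUNDAMENTAL GROUPS AND RECOGNITION

### D.1 Proof of Proposition 8

Theorem 6 applies to both configurations of Appendix A. Thus $K_0$ and every $K_\sigma$ are connected and have the rational homology of $K$ under inclusion.

We prove $H_*(Z,K_0;\mathbb Q)=0$ for closed $Z$ by induction on its size. In each attachment in (∗), the induction hypothesis applies to $K_{<\sigma}$. Hence $H_*(K_\sigma,K_{<\sigma};\mathbb Q)=0$, and excision shows that the attachment preserves rational homology. The sequence of a triple now gives $H_*(Z,Z';\mathbb Q)=0$ for all closed $Z'\subseteq Z$.

Collapse a forest joining the remaining vertices of $Z$ to $Z'$. Then $\pi_1Z$ is obtained from $\pi_1Z'$ by adding generators and relators. Their exponent matrix is the relative boundary matrix. The relators have independent exponent vectors because $H_2(Z,Z';\mathbb Q)=0$. Theorem 7 gives injectivity. ∎

Put $G=\pi_1(K,o)$, and write $G(Z)\le G$ for the fundamental group of a closed $Z$. Van Kampen's theorem gives

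$$G(Z_1\cup Z_2)=G(Z_1)*_{G(Z_1\cap Z_2)}G(Z_2).\tag{4}$$

In particular, the subgroups $G(K_\sigma)$ generate $G$.

### D.2 Proof of Proposition 9

Take $p=2$ in the first case of Theorem 3, and the given prime in the second. Begin with an admissible marking of size at most $\mu+1$.

Suppose $H_1(K_0;\mathbb F_p)\to H_1(K;\mathbb F_p)$ is not surjective. Some $K_\sigma$ then has a larger image. Mark $\sigma$ and use Lemma 11(3). Since $\dim H_1(K;\mathbb F_p)\le\mu$, at most $\mu$ further marks give surjectivity.

The pair $(K,K_0)$ now has no mod-$p$ homology in degrees zero and one. Its Euler characteristic is zero, so it has none in degree two. For closed $Z$, the group $H_2(Z,K_0;\mathbb F_p)$ embeds in $H_2(K,K_0;\mathbb F_p)$ and also vanishes. Connectedness and Euler characteristics then give

$$H_*(Z,Z';\mathbb F_p)=0\qquad\text{for all closed }Z'\subseteq Z.\tag{5}$$

**No nonabelian free subgroup.** By (5) with $p=2$, the subgroup $G(Z')$ never has index two in $G(Z)$. If both inclusions in the amalgam (4) were proper, both indices would be at least three. The amalgam would then contain a nonabelian free group. So one inclusion is an equality, and the subgroups $G(K_\sigma)$ form a chain. They generate $G$, so one of them equals $G$. Mark the corresponding simplex. This uses at most $2\mu+2$ marks in total.

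**Residually $p$.** We show that $G(K_{<\sigma})=G(K_\sigma)$ for every piece. Then (∗) and (4) give $G(K_0)=G$.

Put $H=G(K_\sigma)$. Since $\sigma\notin K_0$, another simplex $\sigma'\ne\sigma$ has the same type. Let $\theta:K_\sigma\to K_{\sigma'}$ be given by Lemma 11. It fixes $K_0$ pointwise.

The inclusion $H\to G$ and the map $\theta_*:H\to G$ are equal. To see this, compose both with a homomorphism to a finite $p$-group $Q$, obtaining a map $H\to Q\times Q$. By (5) and Burnside's basis theorem, $G(K_0)$ surjects onto its image. That image is therefore diagonal. Equality follows because $G$ is residually $p$.

Suppose first that $K_{\sigma'}\ne K_\sigma$. These pieces have equal size, so their intersection lies in $K_{<\sigma}$. The two factors of their amalgam (4) coincide in $G$. Factors of an amalgam intersect exactly in the amalgamated subgroup. Hence

$$H=G(K_\sigma\cap K_{\sigma'})\le G(K_{<\sigma}).$$

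Suppose instead that $K_{\sigma'}=K_\sigma$. Replace $\theta$ by a power of prime order $q$. It still preserves types of pairs and acts trivially on $H$. An automorphism preserving these types and fixing a generator must fix the whole piece. Thus $\langle\theta\rangle$ acts freely on the simplices outside $K_{<\sigma}$.

Let $E$ be the universal cover of $K_\sigma$, and let $E'$ be the preimage of $K_{<\sigma}$. Lift $\theta$ so that it fixes one lift of $o$. The lift has order $q$. It commutes with deck transformations, so it fixes every lift of $o$. It therefore acts trivially on the free abelian group

$$I=H_1(E,E';\mathbb Z)\cong\widetilde H_0(E';\mathbb Z).$$

We claim that $H_2(E,E';\mathbb Z)=0$. A nonzero relative 2-cycle can be divided by a power of $p$ so that it is nonzero modulo $p$. Since $H$ is residually $p$, it remains nonzero in the cover associated with some finite $p$-group quotient $Q$. But that covering pair is acyclic modulo $p$. This follows from (5) by filtering $\mathbb F_p[Q]$ by powers of its nilpotent augmentation ideal. The contradiction proves the claim.

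The relative chain groups $C_i=C_i(E,E')$ are free over $\mathbb Z[\langle\theta\rangle]$. The map $C_1\to C_0$ is surjective, so its kernel $Z_1$ is projective. The exact sequence

$$0\to C_2\to Z_1\to I\to0$$

shows that $I$ has vanishing Tate cohomology. The action is trivial, so $I/qI=\widehat H^0(\langle\theta\rangle;I)=0$. Hence $I=0$. Thus $E'$ is connected, which means $G(K_{<\sigma})=H$. ∎

### D.3 Proof of Theorems 2 and 3

For Theorem 3, use the marking of Proposition 9, with $t\le2\mu+2$ members. For Theorem 2, mark only $o$, so $t=1$. In both cases $G(K_0)=G$. Lemma 10 gives a matching marking of $K'$, since $3(t+4)$ is at most $6\mu+18$ or $15$, respectively.

**Closed subcomplexes retract onto the core.** Let $Z\subseteq K$ be closed. By Proposition 8, $\pi_1K_0\to\pi_1Z$ is an isomorphism. The relative chain complex of the universal covers therefore has no homology in degrees zero and one. Its second homology $P$ satisfies

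$$C_2\oplus C_0\cong C_1\oplus P$$

as $\mathbb ZG$-modules. Since $\chi(Z,K_0)=0$, the free modules $C_2\oplus C_0$ and $C_1$ have equal finite rank. Integral group rings are stably finite (Kaplansky, 1969), so $P=0$. By Whitehead's theorem, $Z$ deformation retracts onto $K_0$.

For each piece, choose a cellular retraction $r_\sigma:K_{<\sigma}\to K_0$ that is homotopic to the identity within $K_{<\sigma}$.

**The pieces correspond.** By Lemma 11, pieces with generators of a common type are isomorphic and have the same set of generator types. The number of pieces with a generator of a given type is a ratio: the number of simplices of that type, divided by the number of generators of that type in one piece. Both numbers agree in $K$ and $K'$.

We can therefore match the pieces of $K$ bijectively with those of $K'$, using isomorphisms

$$(K_\sigma,K_{<\sigma},K_0)\cong(K'_{\sigma'},K'_{<\sigma'},K'_0).$$

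All of these restrict to the same isomorphism of cores. Transport each $r_\sigma$ and its homotopy along the corresponding isomorphism.

**The pieces can be reattached.** Let $(L,L_0)$ be a CW pair of dimension at most two. Let $f,g:L_0\to Z$ be homotopic cellular maps into a finite CW complex of dimension at most two. Attaching $L\times[0,1]$ along a cellular homotopy gives a complex of dimension at most three. It collapses to both $Z\cup_fL$ and $Z\cup_gL$, relative to $Z$ (Cohen, 1973, §5).

Apply this to the attachments in (∗), starting with the last piece and proceeding backwards. Replace each inclusion of $K_{<\sigma}$ by $r_\sigma$. Each step is relative to $K_0$, so it extends over the pieces already moved. We obtain a 3-deformation from $K$ to the union, along $K_0$, of the complexes

$$K_0\cup_{r_\sigma}K_\sigma,$$

one for each piece.

The same procedure applies to $K'$, using the transported retractions. The two resulting complexes are isomorphic. Hence $K$ 3-deforms to $K'$, and $X$ 3-deforms to $Y$. ∎

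## E THE ORDER LOWER BOUND

*Proof of Proposition 5.* Take uncoloured Cai–Fürer–Immerman graphs over a cubic expander. They give nonisomorphic $\mathsf C^{2(k+3)}$-equivalent graphs with $O(k)$ vertices and edges (Cai et al., 1992; Roberson, 2022).

For each graph, form a wedge of three-edge circles $C_v$, one for each vertex $v$. For each ordered edge $(u,v)$, attach the square-tiled torus $C_u\times C_v$ along $C_u\vee C_v$. Every cell is a tagged tuple of at most two graph vertices, and containment is quantifier-free in these tuples. The resulting complexes are therefore $\mathsf C^{k+3}$-equivalent, including full containment. They have equal order-$k$ observations (Anonymous, 2027, Theorems 84 and 89).

One square from each torus suffices to generate $H^2$, so $\mu=O(k)$. The fundamental groups are the right-angled Artin groups of the two graphs. They are not isomorphic (Droms, 1987). They are residually torsion-free nilpotent (Duchamp and Krob, 1992), and hence residually $p$ for every $p$. ∎

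## F COMPARISON WITH RELATED WORK

| Source | Inherited result or idea | Use in this paper |
|---|---|---|
| Anonymous (2027) | Order-dependent torsion blindspots in dimension two | Motivates the question; we give orders that exclude all blindspots for the stated spaces |
| Grohe et al. (2014) | Averaging over equitable partitions | Rational part of Appendix B.1 |
| Webb (1991) | Splitting of chain complexes under finite group actions | Model for Appendix B.2, where there is no group |
| Brauer quotient in modular representation theory | Passing from permutation modules to fixed points | Model for the functor in Appendix B.3 |
| Oliver and Segev (2002) | Fixed sets in acyclic 2-complexes | Group-action predecessor of Theorem 6; Appendix B.4 replaces subgroup induction |
| Gerstenhaber and Rothaus (1962); Howie (1981); OpenAI (2026) | Equations over groups | Theorem 7 and its method, for which no novelty is claimed |
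| Strebel (1974) | Lifting injectivity from an augmentation quotient | Vanishing of $H_2(E,E')$ in Appendix D.2 |
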